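# The relaxation time of Lifted Metropolis-Hastings beyond the Curie-Weiss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens and Roberts (2017) proved that Lifted Metropolis-Hastings (LMH) accelerates the magnetization of the Curie-Weiss model. We determine, up to constants, the relaxation time of the entire spin configuration under LMH for the Ising model on $d$-regular expanders with $n$ vertices. The result covers every degree from a large constant to $n-1$, both near the critical point and inside the critical window. Measured in sweeps, the reversible chain relaxes in time $\chi$, the susceptibility, and the lifted chain relaxes in time $1+\chi/d^k$. The exponent is $k=1$ for the Metropolis acceptance rule and $k=3$ for the Glauber rule. Lifting therefore removes critical slowing down exactly when $d\gtrsim n^{1/2}$ for the first rule and $d\gtrsim n^{1/6}$ for the second. In these regimes the chain mixes from any initial state in $O(n\log n)$ steps.

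## 1 Introduction

Reversible Markov chains explore their state space diffusively, which makes them slow near a phase transition. Lifting counters this by adding a direction of motion to the state. Diaconis, Holmes and Neal (2000) showed that it can reduce a mixing time to its square root, and Chen, Lovász and Pak (1999) showed that essentially nothing more is possible. Turitsyn, Chertkov and Vucelja (2011) turned the idea into an algorithm for spin systems, now called Lifted Metropolis-Hastings (LMH). They reported that it is free of critical slowing down in the Curie-Weiss model. Bierkens and Roberts (2017) confirmed this for the magnetization, which converges to a zig-zag process on a scale of $n^{3/4}$ steps, against $n^{3/2}$ steps for the reversible chain.

That analysis rests on exchangeability, which reduces the problem to one dimension. Without it the picture has been unclear. Simulations on the square lattice show no comparable gain (Fernandes and Weigel 2011), and Vucelja (2016) lists as open the question of when lifting shortens the convergence time. Gagnon and Maire (2024) show that little can be lost by lifting. General $L^2$ methods for non-reversible chains have been developed by Eberle and Lörler (2026) and Dubail (2026), with applications to lifted random walks and persistent Metropolis chains. To our knowledge, the order of the relaxation time of LMH on the full configuration space of a critical spin system has not been determined.

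This paper determines it for a family of models that interpolates between sparse graphs and the complete graph. The table gives the relaxation times in the critical window, counted in single-spin steps.

| Acceptance rule | Reversible (Theorem 1) | Lifted (Theorem 2) | No critical slowing down iff |
|---|---|---|---|
| Metropolis | $n^{3/2}$ | $n+n^{3/2}/d$ | $d\gtrsim n^{1/2}$ |
| Square root | $n^{3/2}$ | $n+n^{3/2}/d^2$ | $d\gtrsim n^{1/4}$ |
| Glauber | $n^{3/2}$ | $n+n^{3/2}/d^3$ | $d\gtrsim n^{1/6}$ |

The dependence on the acceptance rule is unexpected. Among reversible chains the Metropolis rule is optimal (Peskun 1973), and on the complete graph its zig-zag limit is faster than that of the Glauber rule by a factor of at most two (Bierkens and Roberts 2017). At $d=n^{1/6}$, however, the lifted Metropolis chain is slower than the lifted Glauber chain by a factor $n^{1/3}$.

The explanation is as follows. The slow mode of the model is its response to a uniform external field. LMH pushes all spins one way, which imitates this response only approximately, and the error has to be repaired by diffusion. Local fields have size $d^{-1/2}$. The kink in the Metropolis rule makes the error linear in them. For the Glauber rule only the cubic term of $\tanh$ remains.

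Several of our tools are borrowed. The Gaussian decomposition in Section 5 follows Bauerschmidt and Bodineau (2019), with the top eigenvector treated separately as in Koehler, Lee and Risteski (2022). Testing against functions that are odd in the direction variable is standard in hypocoercivity (Dolbeault, Mouhot and Schmeiser 2015). The lower bound uses a corrector, as in homogenization (Komorowski, Landim and Olla 2012).

### 1.1 Outline

Section 2 defines the model and the chains. Section 3 treats the reversible chain, and Section 4 states the main results. Section 5 introduces an effective field and the identity on which both the upper and lower bounds rest. All proofs are in Section 6.

## 2 Preliminaries

### 2.1 The Ising model on a regular graph

Let $A$ be the adjacency matrix of a simple $d$-regular graph on $n$ vertices. Put $\eta=\beta/d$ and $J=\eta A$. On $S=\{-1,1\}^n$ let $\pi(x)\propto\exp(\frac12\langle x,Jx\rangle)$, with expectation $\mathbb E$. Write
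$$M=\sum_i x_i,\qquad m=M/n,\qquad h=Jx,\qquad \chi=\mathbb E[M^2]/n .$$
Griffiths' inequality gives $\chi\ge1$.

**Assumption 1.** For a fixed constant $K\geq 1$:

1. the eigenvalues of $A$ on $\mathbf 1^\perp$ have modulus at most $K\sqrt d$;
2. $\frac12\le\beta\le2$ and $\chi\le K\sqrt n$.

The first condition holds for complete graphs and non-bipartite Ramanujan graphs. For $K$ large it holds with high probability for uniformly random regular graphs with $d\le n/2$ (Cook, Goldstein and Johnson 2018; Tikhomirov and Youssef 2019). We call the range $\chi\asymp\sqrt n$ the *critical window*; see Remark 2.

### 2.2 Metropolis-Hastings (MH)

Let $x^i$ be $x$ with spin $i$ flipped. We consider the reversible generators
$$Lf(x)=\sum_i c_i(x)\big(f(x^i)-f(x)\big),\qquad c_i=\tfrac12\,b(h_i)(1-x_i\tanh h_i).$$
One unit of time is a *sweep*, corresponding to $n$ single-spin steps. The function $b$ is even, positive, and smooth on $[0,2]$. It may have a kink at zero.

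Let $k=1$ if $b'(0+)\neq0$, let $k=2$ if $b'(0+)=0\ne b''(0+)$, and let $k=3$ otherwise. The main examples are:

- the Metropolis rule, with $b=1+e^{-2|h|}$ and $k=1$;
- the square root rule of Zanella (2020), with $b=2\cosh h$ and $k=2$;
- the Glauber rule, with $b=1$ and $k=3$.

After a constant time change we may assume $b(0)=1$. Then $b(h)=1+b_k|h|^k+O(|h|^{k+1})$, with $b_k\neq0$ if $k\le2$.

### 2.3 Lifted Metropolis-Hastings (LMH)

Let $R^\pm=\sum_{i:x_i=\mp1}c_i$ be the total rates of upward and downward flips, and let $D=R^+-R^-$. LMH is the chain on $S\times\{-1,1\}$ with generator
$$\mathcal Lf(x,j)=\sum_{i:x_i=-j}c_i(x)\big(f(x^i,j)-f(x,j)\big)+\max(0,-jD(x))\big(f(x,-j)-f(x,j)\big).$$
Its invariant law is $\frac12(\pi,\pi)$. Its adjoint is $\mathcal L^*=\mathcal F\mathcal L\mathcal F$, where $\mathcal Ff(x,j)=f(x,-j)$.

For $f$ on $S$ define
$$\partial_if=\tfrac12x_i\big(f(x)-f(x^i)\big),\qquad \nabla f=(\partial_if)_i,\qquad \mathcal D(f)=\mathbb E|\nabla f|^2,\qquad \mathcal Tf=\sum_ic_i\partial_if .$$
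Note that $\partial_if$ does not depend on $x_i$. Split a function on the lifted space as $f=f_e(x)+jf_o(x)$. Direct computation gives, for such $f$ and for $F$ on $S$,
$$(\mathcal Lf)_o=\mathcal Tf_e+\tfrac12Lf_o-|D|f_o,\qquad \mathcal LF=\tfrac12LF+j\,\mathcal TF. \tag{1}$$
Since the rates $c_i$ are bounded above and below,
$$\mathcal E(f):=-\operatorname{Re}\langle\mathcal Lf,f\rangle\asymp\mathcal D(f_e)+\mathcal D(f_o)+\mathbb E\big[|D||f_o|^2\big]. \tag{2}$$

### 2.4 Conventions

The *relaxation time* $t_{\rm rel}$ is the first time at which the semigroup has norm at most $1/e$ on mean-zero functions in $L^2$. The *mixing time* $t_{\rm mix}$ is the first time at which the total variation distance to equilibrium is at most $1/4$ from every initial state.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $b$. We take $d\ge d_0(K,b)$, and $o(1)$ denotes a quantity that can be made arbitrarily small by increasing $d_0$.

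Products and functions of vectors are taken coordinatewise, and $|v|$ is the Euclidean norm. For a random vector, $\|v\|_p=(\mathbb E\frac1n\sum_i|v_i|^p)^{1/p}$. For a scalar function, $\|f\|$ is the $L^2$ norm.

## 3 Relaxation time of Metropolis-Hastings

The following result serves as the point of comparison. For the complete graph, see Levin, Luczak and Peres (2010) and Ding, Lubetzky and Peres (2009).

**Theorem 1.** *Under Assumption 1 and for $d\ge d_0$, we have $t_{\rm rel}(L)\asymp\chi$.*

## 4 Relaxation and mixing times of Lifted Metropolis-Hastings

Put
$$\tau=1+\chi/d^k,\qquad t_{\rm int}=\frac1{\|M\|^2}\int_0^\infty\langle M,e^{t\mathcal L}M\rangle\,dt .$$
Thus $t_{\rm int}$ is the integrated autocorrelation time of the magnetization.

**Theorem 2.** *There are constants $d_0$ and $C_0$, depending only on $K$ and $b$, such that under Assumption 1 and for $d\ge d_0$,*
$$t_{\rm rel}(\mathcal L)\asymp 1+\chi/d^k .$$
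*If $\chi\ge C_0d^k$, then also $t_{\rm int}\asymp\chi/d^k$.*

**Theorem 3.** *Under the same assumptions, $\tau\lesssim t_{\rm mix}(\mathcal L)\lesssim\tau\log n$.*

Lifting therefore gains a factor of order $\min(d^k,\chi)$ in relaxation time. In the critical window, the relaxation time is a bounded number of sweeps if and only if $d\gtrsim n^{1/(2k)}$. In particular, for the critical Curie-Weiss model the whole configuration mixes in $O(n\log n)$ steps.

*Remark 1.* The lower bounds remain valid, with the same proof, if any nonnegative function of $x$ is added to both switching rates. The theorems do not cover temperatures below the critical window, and we have not removed the logarithmic gap in Theorem 3.

## 5 The effective field

Given $x\sim\pi$, let $y=\beta m+z$, where $z\sim N(0,\beta/n)$ is independent of $x$. Put
$$B=J-\tfrac\beta n\mathbf 1\mathbf 1^{\mathsf T},\qquad g=Bx=h-\beta m\mathbf 1 .$$
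The conditional law of $x$ given $y$ is $\pi_y(x)\propto\exp(\frac12\langle x,Bx\rangle+yM)$. A subscript $y$ refers to this law, and $\bar f(y)=\mathbb E_yf$. Then $\bar f'=\operatorname{Cov}_y(f,M)$.

Conditioning on $y$ removes the slow mode.

**Proposition 1.** *Uniformly in $y$:*

1. *$\operatorname{Var}_yf\lesssim\mathcal D_y(f)$ and $\operatorname{Ent}_y(f^2)\lesssim\mathcal D_y(f)$.*
2. *If $|\partial_if|\le\ell_i$ for constants $\ell_i$, then $\|f-\bar f\|_{L^8(\pi_y)}\lesssim|\ell|$.*
3. *Under $\pi_y$, $\|g\|_8\lesssim d^{-1/2}+|y|$.*

In particular,
$$|\bar f'|^2\lesssim n\mathcal D_y(f). \tag{3}$$

The field $y$ has an even density $p\propto e^{-V}$, with
$$V'=ny/\beta-\mathbb E_yM,\qquad V''=n/\beta-\operatorname{Var}_yM. \tag{4}$$
Its variance is $\sigma^2=(\beta^2\chi+\beta)/n\asymp\chi/n\lesssim n^{-1/2}$. Put
$$\Lambda(y)=\sigma^{-1}+|V'(y)|,\qquad \hat y=\max(-1,\min(y,1)).$$

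**Proposition 2.** *There is a constant $C_1$ such that:*

1. *$|V''|\lesssim\min(n,\sigma^{-2}+ny^2)$.*
2. *For $|y|\le C_1\sigma$, we have $|V'|\lesssim1/\sigma$ and $p\asymp1/\sigma$. For $y\ge C_1\sigma$, we have $V''\ge0$ and $V'\gtrsim y/\sigma^2+n\hat y^3$.*
3. *$\mathbb P(|V'|<\delta/\sigma)\lesssim\delta^{1/3}$ for all $\delta>0$.*
4. *If $\varphi\in L^2(p)$ has mean zero and $\psi(y)=p(y)^{-1}\int_y^\infty\varphi p$, then $\|\Lambda\psi\|\lesssim\|\varphi\|$, and $\mathbb E[\varphi\bar f]=\mathbb E[\psi\bar f']$ for all $f$.*

The first two items and the identity $\mathbb E[V'^2]=\mathbb E[V'']$ give
$$|y|\lesssim\sigma^2\Lambda,\qquad \sqrt n+ny^2\lesssim\Lambda^2,\qquad \mathbb E\Lambda^2\lesssim\sigma^{-2}. \tag{5}$$
They also show that every fixed moment of $y/\sigma$ is bounded. The same holds for $m/\sigma$, since $\beta m=\mathbb E[y\mid x]$.

The next proposition compares the response to the field, $\bar f'$, with the transport $\mathcal Tf$ supplied by lifting. Define
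$$w_i=(b(h_i)-1)\operatorname{sech}^2h_i,\qquad U_y=\sum_i\tanh(g_i+y),$$
$$Z=\sum_ig_i^{2k},\qquad N(y)=n(d^{-k}+\hat y^2).$$

**Proposition 3.** *There are a vector $r(x,y)$ and a scalar $r_0(x,y)$, with $|r_i|\lesssim\min(1,|z|)+1/n$ and $|r_0|\lesssim1$, such that for all $f$ on $S$,*
$$\bar f'=2\mathbb E_y[\mathcal Tf]-\mathbb E_y\langle w+r,\nabla f\rangle+\operatorname{Cov}_y(f,U_y+r_0). \tag{6}$$
*Moreover,*
$$|w+r|^2\lesssim Z+N+nz^2+1,\qquad|\nabla U_y|^2\lesssim Z+N,\qquad\mathbb E_yZ\lesssim N, \tag{7}$$
$$\mathcal D_y\Big(U_y+\tfrac13\sum_ig_i^3\Big)\lesssim n(d^{-5}+y^2). \tag{8}$$
*Consequently,*
$$\big|\bar f'-2\mathbb E_y[\mathcal Tf]\big|\lesssim\Lambda\sqrt{\tau\,\mathcal D_y(f)}. \tag{9}$$

## 6 Proofs

Put $\lambda=2K/\sqrt d$. The matrix $B$ is symmetric, satisfies $B\mathbf 1=0$, and has operator norm at most $\lambda$. Its entries are $O(1/d)$ and its absolute row sums are at most $4$.

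### 6.1 Estimates on the effective field

**Proof of Proposition 1.** Let $\Gamma=B+2\lambda I$, and given $(x,y)$ draw $\zeta\sim N(\Gamma x,\Gamma)$. Given $(y,\zeta)$, the spins are independent with means $t_i=\tanh(\zeta_i+y)$. Given $y$, the density of $\zeta$ is proportional to
$$\exp\big(-\tfrac12\langle\zeta,\Gamma^{-1}\zeta\rangle\big)\prod_i\cosh(\zeta_i+y).$$
Its negative logarithm has Hessian at least $1/(3\lambda)-1\ge1$. By the Bakry-Émery criterion it satisfies a log-Sobolev inequality and Gaussian concentration.

We have $\partial_{\zeta_i}\mathbb E_y[f\mid\zeta]=(1-t_i^2)\mathbb E_y[\partial_if\mid\zeta]$. Item 2 follows from this and McDiarmid's inequality given $\zeta$.

The same formula gives $|\partial_{\zeta_i}\mathbb E_y[f^2\mid\zeta]|\le4\mathbb E_y[|f||\partial_if|\mid\zeta]$. Hence
$$\big|\nabla_\zeta\,\mathbb E_y[f^2\mid\zeta]^{1/2}\big|^2\lesssim\mathbb E_y[|\nabla f|^2\mid\zeta].$$
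Decompose the entropy by conditioning on $\zeta$. Apply the log-Sobolev inequality for $\zeta$ to one part, and the tensorized two-point inequality, which holds uniformly in the biases, to the other. This proves the entropy bound in item 1. The variance bound follows by linearization.

For item 3, run the diffusion
$$d\zeta_t=\big(-\zeta_t+\Gamma\tanh(\zeta_t+y)\big)dt+(2\Gamma)^{1/2}d\xi_t,\qquad\zeta_0=0,$$
with the same Brownian motion $\xi$ for all $y$. Its law converges to that of $\zeta$ given $y$, and $\|\zeta_t\|_2\lesssim\sqrt\lambda$. With $\theta=\zeta_t+y\mathbf 1$ and primes denoting derivatives in $y$,
$$\begin{aligned}
(\partial_t+1)\zeta'&=\Gamma\big(\tanh'(\theta)\,\theta'\big),\\
(\partial_t+1)\zeta''&=\Gamma\big(\tanh''(\theta)\,\theta'^2+\tanh'(\theta)\,\zeta''\big),\\
(\partial_t+1)\zeta'''&=\Gamma\big(\tanh'''(\theta)\,\theta'^3+3\tanh''(\theta)\,\theta'\zeta''+\tanh'(\theta)\,\zeta'''\big).
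\end{aligned}$$
By Riesz-Thorin interpolation between $\ell^2$ and $\ell^\infty$, the norm of $\Gamma$ on $\ell^q$ is $o(1)$ for $2\le q\le8$. Solving the equations in turn shows that the normalized $\ell^8$, $\ell^4$ and $\ell^2$ norms of $\zeta'$, $\zeta''$ and $\zeta'''$, respectively, are $o(1)$. This holds pathwise and uniformly in $t$ and $y$.

Bounds on derivatives are equivalent to bounds on finite differences, so they survive the limit $t\to\infty$ in $\mathbb E\tanh\theta\to\mathbb E_yx$. We obtain, uniformly in $y$,
$$\bar m'=\tanh'y+o(1),\qquad\bar m'''=\tanh'''y+o(1). \tag{10}$$
Since $\mathbb E_0x=0$, we also get $\|\mathbb E_yx\|_8\lesssim|y|$, and hence $\|\mathbb E_yg\|_8\lesssim|y|$. Item 2 bounds the fluctuation of each $g_i$ by $O(d^{-1/2})$, which proves item 3. ∎

**Proof of Proposition 2.** Let $a=V''(0)$, so that $|a|\lesssim n$. Since $\tanh'''(0)=-2$, equations (4) and (10) give a constant $y_0>0$ such that
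$$V'''(y)\asymp ny\ \text{ on }[0,y_0],\qquad V''(y)-a\asymp n\hat y^2\ \text{ on }\mathbb R. \tag{11}$$

If $a<0$, then $p$ increases on $[0,c\sqrt{|a|/n}]$, so $\sigma^2\gtrsim|a|/n$. Hence $a\ge-C\sqrt n$ in all cases. Put $\sigma_0=(|a|+\sqrt n)^{-1/2}$. Integrating (11), separately for $a\ge\sqrt n$ and $|a|\lesssim\sqrt n$, gives items 1 and 2 with $\sigma_0$ in place of $\sigma$. These imply $\sigma\asymp\sigma_0$.

For item 3 we may take $\delta$ small, so that the event lies in $\{|y|\le C_1\sigma\}$. If $a\ge\sqrt n$, then $|V'|\gtrsim|y|/\sigma^2$, which suffices. Otherwise $\sigma\asymp n^{-1/4}$. On $[\delta^{1/3}\sigma,C_1\sigma]$ the event forces $|V'(y)/y|\le\delta^{2/3}/\sigma^2$. By (11), $(V'(y)/y)'\asymp ny\gtrsim\delta^{1/3}/\sigma^3$ there. So the event has length $O(\delta^{1/3}\sigma)$.

For item 4, item 2 gives $p(y)^{-1}\int_y^\infty p\lesssim1/\Lambda(y)$ for $y\ge0$. Thus $|\Lambda\psi|$ is at most a constant times the $p$-average of $|\varphi|$ over $[y,\infty)$. Hardy's inequality in the variable $\int_y^\infty p$ bounds its $L^2$ norm. The half-line $y<0$ is symmetric, and the final identity is integration by parts. ∎

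*Remark 2.* Equations (10) and (11) do not use the bound on $\chi$, and they give $a=n(1/\beta-1+o(1))$. Hence $\chi\asymp1$ at $\beta=\frac12$ and $\chi\asymp n$ at $\beta=2$. By continuity the critical window is not empty, and it lies at $\beta=1+o(1)$.

**Proof of Proposition 3.** Under $\pi_y$ the local field at $i$ is
$$h_i^y=g_i+y+\beta x_i/n=h_i+z+\beta x_i/n,$$
which does not depend on $x_i$. Conditioning on the other spins gives
$$\mathbb E_y[f\,(x_i-\tanh h_i^y)]=\mathbb E_y[\operatorname{sech}^2(h_i^y)\,\partial_if], \tag{12}$$
$$2\mathbb E_y[c_i\partial_if]=\mathbb E_y\big[b(h_i)(1-\tanh h_i\tanh h_i^y)\,\partial_if\big]. \tag{13}$$
Define $r_i$ by requiring that the coefficient in (13) exceed the one in (12) by $w_i+r_i$. Put $r_0=\sum_i\tanh h_i^y-U_y$. Both satisfy the stated bounds, and summing over $i$ gives (6).

The first bound in (7) follows from $|w_i|\lesssim|g_i|^k+|m|$ and $|m|\lesssim|\hat y|+|z|$. The third follows from Proposition 1 and the boundedness of $g$.

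For a smooth function $\vartheta$, Taylor's formula gives
$$\Big|\nabla\sum_i\vartheta(g_i)\Big|^2\lesssim\frac1d\sum_i\vartheta'(g_i)^2+\frac1{d^2}\sum_i\ \sup_{|t-g_i|\le C/d}\vartheta''(t)^2 .$$
Since $\sum_ig_i=0$, we may represent $U_y$ by $\vartheta(t)=\tanh(t+y)-t\operatorname{sech}^2y$. For bounded $t$ we have $|\vartheta'|\lesssim t^2+|\hat y|$ and $|\vartheta''|\lesssim|t|+|\hat y|$. Young's inequality now gives $|\nabla U_y|^2\lesssim\sum_ig_i^6+n(d^{-3}+\hat y^2)$, which completes (7).

After adding $t^3/3$ to $\vartheta$, the bounds on its derivatives improve to $t^4+|\hat y|$ and $|t|^3+|\hat y|$. Proposition 1 then gives (8).

Finally, $\mathbb E_yz=\beta V'/n$ by (4), and $\operatorname{Var}_yz\lesssim1/n$. So $n\mathbb E_yz^2\lesssim\Lambda^2$. Also $N\lesssim\tau\Lambda^2$ by (5), because $nd^{-k}\lesssim\tau\sigma^{-2}$. Now (9) follows from (6), (7) and the Poincaré inequality of Proposition 1. ∎

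### 6.2 Metropolis-Hastings

**Proof of Theorem 1.** Item 4 of Proposition 2 and (3) give
$$\operatorname{Var}\bar f\lesssim\sigma^2\mathbb E[\bar f'^2]\lesssim\chi\mathcal D(f).$$
Together with Proposition 1, this yields $\operatorname{Var}f\lesssim\chi\mathcal D(f)$. The function $f=M$ shows that this order is sharp. ∎

### 6.3 Lifted Metropolis-Hastings: the upper bound

We need one estimate for the direction switches and one for the transport.

**Lemma 1.** *For all $y$, $\mathbb E_y|D|\lesssim\sqrt n+|V'|\lesssim\Lambda^2$. If $|V'(y)|\le\sqrt n/\delta$, then for all $f$ on $S$,*
$$|V'\bar f|^2\le C_\delta\Big(\Lambda^2\,\mathbb E_y\big[|D||f|^2\big]+\tau\Lambda^2\,\mathcal D_y(f)+\mathbb E_y|f|^2\Big).$$

*Proof.* Write $2D=D_1-D_2$, where
$$D_1=\sum_ib(h_i)(\tanh h_i^y-x_i),\qquad D_2=\sum_ib(h_i)(\tanh h_i^y-\tanh h_i).$$
Here $\mathbb E_yD_1=0$ and $|D_2|\lesssim n|z|+1$. Since $D$ has bounded increments, $\operatorname{Var}_yD\lesssim n$. This proves the first claim.

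For the second claim, allow constants to depend on $\delta$. Then $\|z\|_{L^4(\pi_y)}\lesssim n^{-1/2}$. By (12), (13) and (9),
$$\mathbb E_y[fD_1]=-\bar f'+O\big(\Lambda\sqrt{\tau\mathcal D_y(f)}\big).$$
Let $Y=\sum_ib(h_i)\operatorname{sech}^2h_i$ and $\kappa=\beta\bar Y/n\asymp1$. We have $D_2=Yz+O(1+nz^2)$, and $\|Y-\bar Y\|_{L^4(\pi_y)}\lesssim\sqrt n$. So $D_2-\bar Yz$ is $O(1)$ in $L^2(\pi_y)$. Since $\mathbb E_y[fz]=\frac\beta n(V'\bar f-\bar f')$,
$$2\mathbb E_y[fD]=-\kappa V'\bar f+(\kappa-1)\bar f'+O\big(\Lambda\sqrt{\tau\mathcal D_y(f)}+(\mathbb E_y|f|^2)^{1/2}\big).$$

It remains to bound $\kappa-1$. Applying (9) and (13) to $f=M$ gives $\operatorname{Var}_yM=\bar Y+O(\Lambda\sqrt{\tau n})$. Also $|V''|\lesssim\min(n,\Lambda^2)\le\Lambda\sqrt n$. By (4), $|\kappa-1|\lesssim\Lambda\sqrt{\tau/n}$. By (3), the term $(\kappa-1)\bar f'$ can therefore be absorbed in the error. Cauchy-Schwarz applied to $\mathbb E_y[fD]$ finishes the proof. ∎

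**Lemma 2.** *Let $f$ be a function on the lifted space, and suppose $\|\Lambda\psi\|\lesssim1$. Then*
$$\big|\mathbb E[\psi\bar f_e']-2\mathbb E[\psi\,(\mathcal Lf)_o]\big|\lesssim\sqrt{\tau\mathcal E(f)}.$$
*In particular, $\operatorname{Var}f_e\lesssim\|\mathcal Lf\|^2+\tau\mathcal E(f)$.*

*Proof.* By (9) we may replace $\bar f_e'$ by $2\mathcal Tf_e$. By (1), it then suffices to bound $\mathbb E[\psi Lf_o]$ and $\mathbb E[\psi|D|f_o]$.

Let $\gamma(x)=\mathbb E[\psi\mid x]$. The laws of $y$ given $x$ and given $x^i$ have chi-square divergence $e^{4\beta/n}-1$. Hence $\mathcal D(\gamma)\lesssim\|\psi\|^2\lesssim1$, and the first term is $O(\sqrt{\mathcal D(f_o)})$.

By Lemma 1, $\mathbb E[\psi^2|D|]\lesssim1$. So the second term is $O(\sqrt{\mathcal E(f)})$ by (2).

The variance bound follows by duality from item 4 of Proposition 2, together with Proposition 1. ∎

**Proof of the upper bound in Theorem 2.** We use Wei (2021, Theorem 1.3): if $H$ is m-accretive on a Hilbert space and $\|(H-\mathrm i\omega)f\|\ge\Psi\|f\|$ for all $f$ and all real $\omega$, then $\|e^{-tH}\|\le e^{\pi/2-\Psi t}$.

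It thus suffices to find a constant $\varepsilon_0>0$ for which no complex mean-zero $f$ and real $\omega$ satisfy
$$\|f\|=1,\qquad\varepsilon:=\|(\mathcal L-\mathrm i\omega)f\|\le\varepsilon_0/\tau.$$
Suppose that they do. Then $\mathcal E(f)\le\varepsilon$.

We first show that $\|f_o\|^2\le1/4$. By Proposition 1, $\|f_o\|^2\le C\varepsilon+\mathbb E|\bar f_o|^2$. We split the last expectation into three regions, using a small $\delta>0$.

*The region $|V'|>\sqrt n/\delta$.* Integration by parts and (3) give
$$\mathbb E\big[|\bar f_o|^2V'^2\big]\le4\mathbb E|\bar f_o'|^2+2\mathbb E\big[|\bar f_o|^2V''\big]\lesssim n.$$
So this region contributes $O(\delta^2)$.

*The region $\delta/\sigma\le|V'|\le\sqrt n/\delta$.* Here $\Lambda\lesssim|V'|/\delta$. By Lemma 1 and (2), the contribution is at most $C_\delta(\varepsilon_0+\sigma^2)$.

*The region $\Omega=\{|V'|<\delta/\sigma\}$.* Let $F=|f|$, so that $\mathcal E(F)\le\varepsilon$ and $|\bar f_o|\le\bar F_e$. Kato's inequality gives $\mathcal LF\ge-|(\mathcal L-\mathrm i\omega)f|$. Since $\mathcal LF$ has mean zero, its $L^1$ norm is at most $2\varepsilon$.

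Take $\varphi=\bar F_e1_\Omega-\mathbb E[\bar F_e1_\Omega]$, and let $\psi$ be as in Proposition 2. We have $\|\varphi\|\le1$, and $\varphi$ is a constant of modulus at most $1$ outside $[-C_1\sigma,C_1\sigma]$. Item 2 of that proposition therefore gives $\sup|\psi|\lesssim\sigma$. By Lemma 2, $|\mathbb E[\varphi\bar F_e]|\lesssim\sqrt{\varepsilon_0}$. Hence
$$\mathbb E[\bar F_e^21_\Omega]\le\mathbb P(\Omega)^{1/2}+C\sqrt{\varepsilon_0}\lesssim\delta^{1/6}+\sqrt{\varepsilon_0}.$$

Choose $\delta$ small, then $\varepsilon_0$ small and $d_0$ large, recalling that $\sigma^2\lesssim d_0^{-1/2}$. This gives $\|f_o\|^2\le1/4$.

The operator $\mathcal F\mathcal L$ is self-adjoint, so $\langle\mathcal Lf,\mathcal Ff\rangle$ is real. On the other hand, $\langle f,\mathcal Ff\rangle=1-2\|f_o\|^2\ge\frac12$. Taking the imaginary part of $\langle(\mathcal L-\mathrm i\omega)f,\mathcal Ff\rangle$ gives $|\omega|\le2\varepsilon$. Thus $\|\mathcal Lf\|\le3\varepsilon$, and Lemma 2 yields
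$$\tfrac34\le\operatorname{Var}f_e\lesssim\varepsilon_0.$$
This is false for small $\varepsilon_0$. ∎

### 6.4 Lifted Metropolis-Hastings: the lower bound

A single spin flips at a bounded rate, so $t_{\rm rel}\gtrsim1$. Also $t_{\rm int}\lesssim t_{\rm rel}$. It therefore suffices to prove $t_{\rm int}\gtrsim\chi/d^k$ when $\chi\ge C_0d^k$.

In this subsection, $o(1)$ refers to taking both $d_0$ and $C_0$ large. We then have
$$\sigma^2=o(d^{-k}),\qquad\mathbb E\Lambda^2=o(nd^{-k}),\qquad d^2=o(n).$$
Put $\tilde c_i=c_i-\frac12$. Under $\pi$, the norms $\|g\|_8$, $\|h\|_8$ and $\|\tilde c\|_8$ are $O(d^{-1/2})$, and $\|w\|_2\lesssim d^{-k/2}$.

We will construct a function that the transport almost conserves but that is correlated with $M$.

#### 6.4.1 A cubic polynomial

If $k\le2$, let $W=I-\mathbf 1\mathbf 1^{\mathsf T}/n$ and $s=1/d$. If $k=3$, let $W=B$ and $s=d^{-3/2}$. In both cases $W\mathbf 1=0$, $W$ commutes with $B$, and its absolute row sums are bounded. Its operator norm and $\|Wx\|_8$ are $O(sd)$. Define
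$$P(x)=\sum_i(Wx)_i\,g_i^2 .$$
As a polynomial on $\mathbb R^n$, it has gradient
$$u=W(g^2)+2B(g\,Wx),$$
which satisfies $\langle\mathbf 1,u\rangle=0$ and $\langle x,u\rangle=3P$.

**Lemma 3.** *We have $(\mathbb E|u|^4)^{1/4}\lesssim s\sqrt n$, $\ |\nabla P-u|\lesssim s\sqrt{n/d}$, and $\mathcal D(\mathcal TP)\lesssim ns^2$.*

*Proof.* The first bound follows from the operator norms of $W$ and $B$ and Hölder's inequality.

Write $\circ$ for the entrywise product of matrices. With $\eta'=\eta-2\beta/n$, the matrix $B\circ B-\eta'B$ is a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. It follows that the diagonal of the Hessian $P''$ is the vector $\Theta g$, where
$$\Theta=4W\circ B+2\eta'W$$
has absolute row sums $O(1/d)$. Taylor's formula for a cubic then gives
$$\nabla P=u-x\,\Theta g+4\kappa_0\mathbf 1,\qquad\kappa_0=\sum_iW_{il}B_{il}^2=O(d^{-2}).$$
By regularity, $\kappa_0$ does not depend on $l$. If $k=3$, then $\Theta g=6\eta'Bg$. Since $|g|\le\lambda\sqrt n$, in both cases $|\Theta g|\lesssim s\sqrt{n/d}$. This proves the second bound.

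Because $\langle\mathbf 1,u\rangle=0$,
$$\mathcal TP=\langle\tilde c,u\rangle-\langle cx,\Theta g\rangle+4\kappa_0\sum_ic_i .$$
The last term has increments $O(d^{-2})$. Each of the first two has the form $\langle\mathbf p,\mathbf q\rangle$, with $|\partial_l\mathbf p_i|\lesssim(I+J)_{il}$. The discrete product rule gives
$$|\partial_l\langle\mathbf p,\mathbf q\rangle|\lesssim|\langle\mathbf p,\partial_l\mathbf q\rangle|+\sum_i(I+J)_{il}|\mathbf q_i|+\max_i|\partial_l\mathbf q_i| .$$
We show that each term, as a vector indexed by $l$, has $\|\cdot\|_2$ norm $O(s)$. For the middle term this follows from the bounds already proved.

For $\mathbf q=\Theta g$, the first term is the $l$th coordinate of $B\Theta(cx)$, which has norm $O(d^{-3/2})$. The last term is $O(d^{-2})$.

For $\mathbf q=u$, we have $\partial_lu_i=P''_{il}-x_l(\Theta B)_{li}$. The part involving $\Theta B$ is bounded in the same way. Next,
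$$P''\tilde c=2W(g\,B\tilde c)+2B(Wx\,B\tilde c)+2B(g\,W\tilde c),$$
which has norm $O(s)$ by Hölder's inequality. Finally, $\max_i|P''_{il}|$ is $O(1/d)$ if $k\le2$, and it is $O(d^{-1}\sum_q|B_{ql}||g_q|)$ if $k=3$. Both have norm $O(s)$. ∎

#### 6.4.2 The corrector

**Lemma 4.** *There is a function $\Phi$ of $M$ such that $F=P-\Phi(M)$ satisfies*
$$\mathcal D(\Phi(M))=o(ns^2),\qquad\mathbb E[\mathcal TF\mid M]=0,\qquad\|\mathcal TF\|^2\lesssim ns^2 .$$

*Proof.* Let $\mathcal T^\pm=\sum_{i:x_i=\mp1}c_i\partial_i$. Put
$$\alpha_\pm(M)=\mathbb E[\mathcal T^\pm P\mid M]\,/\,\mathbb E[R^\pm\mid M],$$
with value zero when the denominator vanishes. Detailed balance gives $\alpha_+(M)=\alpha_-(M+2)$ for $M<n$. Define $\Phi(M+2)-\Phi(M)=2\alpha_+(M)$. Then $\mathcal T\Phi=\alpha_+R^++\alpha_-R^-$, which gives the middle claim.

On $\{|m|\le\frac12\}$ we have $R^\pm\asymp n$. The complement has probability smaller than any fixed power of $1/n$, up to a constant, and $|\alpha_\pm|\lesssim1$ everywhere. So the complement is negligible below. Lemma 3 now gives $\|\alpha_\pm\|_{L^4}\lesssim s$.

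The same lemma gives, in $L^2$,
$$\mathcal T^\pm P=\tfrac14\langle\mathbf 1\mp x,u\rangle+o(ns)=\mp\tfrac34P+o(ns).$$
Since $P$ is odd, Theorem 1 gives $\|P\|^2\lesssim\chi ns^2=o(n^2s^2)$. Hence $\|\alpha_\pm\|=o(s)$, which proves the first claim.

Given $M$, the variables $x$ and $y$ are independent. Therefore $\|f-\mathbb E[f\mid M]\|_{L^q}\le2\|f-\bar f\|_{L^q}$ for every $f$ and $q\ge1$. By Proposition 1 and Lemma 3,
$$\|\mathcal TF\|\le\big\|\mathcal TP-\mathbb E[\mathcal TP\mid M]\big\|+\sum_\pm\|\alpha_\pm\|_{L^4}\big\|R^\pm-\mathbb E[R^\pm\mid M]\big\|_{L^4}\lesssim s\sqrt n .\qquad∎$$

#### 6.4.3 Correlation with the magnetization

**Lemma 5.** *We have $|\mathbb E[FM]|\gtrsim\chi\,ns\,d^{-k/2}$.*

*Proof.* Take $\varphi(y)=y/\sigma^2$ in Proposition 2. The corresponding $\psi$ satisfies $\mathbb E\psi=1$, and $0\le\psi\lesssim1$ by item 2. We have
$$\mathbb E[FM]=\frac n\beta\,\mathbb E[Fy]=\frac{n\sigma^2}\beta\,\mathbb E[\psi\bar F'].$$
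By Lemma 4, $\mathbb E_y[\mathcal TF]=0$. So (6), (8) and the bound on $\mathcal D(\Phi(M))$ give
$$-\mathbb E[\psi\bar F']=\mathbb E[\psi\langle w,\nabla P\rangle]+\tfrac13\mathbb E\Big[\psi\operatorname{Cov}_y\Big(P,\sum_ig_i^3\Big)\Big]+o(nsd^{-k/2}). \tag{14}$$
We must show that the right side has modulus at least a constant times $nsd^{-k/2}$.

*Reduction to independent spins.* Given $(y,\zeta)$, the spins are independent, and their mean absolute bias is $o(1)$. We can therefore couple $x$ with a uniform $x^*\in S$, independent of $y$, so that $\|x-x^*\|_2=o(1)$. Stars will denote evaluation at $x^*$.

The operator norm of $B$ gives $\|g-g^*\|_2=o(d^{-1/2})$. The same holds for $h-h^*$, since $m$ and $m^*$ are $o(d^{-1/2})$. By interpolation with the eighth moments, both bounds also hold in $\|\cdot\|_4$. Likewise $\|W(x-x^*)\|_4=o(sd)$. Hence $\|w-w^*\|_2=o(d^{-k/2})$ and $\|u-u^*\|_2=o(s)$. Up to the error in (14), its first term therefore equals $\mathbb E^*\langle w,\nabla P\rangle$, where $\mathbb E^*$ refers to the uniform law.

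Under this law, $w_i$ is a symmetric function of the $d$ neighbours of $i$. So its degree-two Fourier coefficients on pairs of neighbours have a common value $\hat w$, and all others of degree two vanish. By the central limit theorem with convergence of moments,
$$d(d-1)\eta^2\hat w=\mathbb E^*[w_i(h_i^2-d\eta^2)]=(\beta^2/d)^{1+k/2}\big(kb_k\,\mathbb E|G|^k+o(1)\big),$$
where $G$ is standard normal. Thus $|\hat w|\lesssim d^{-1-k/2}$, with a matching lower bound if $k\le2$.

The diagonals of $B^2$ and $BW$ are constant, so $\mathbb E^*u=0$. By Lemma 3, the degree-zero part of $\nabla P$ is therefore negligible. This leaves
$$\mathbb E^*\langle w,\nabla P\rangle=\hat w\sum_i\ \sum_{l<l',\ l,l'\sim i}\hat P(i,l,l')+o(nsd^{-k/2}), \tag{15}$$
where the coefficient of $x_ix_lx_{l'}$ in $P$ is
$$\hat P(i,l,l')=2\sum_q\big(W_{qi}B_{ql}B_{ql'}+W_{ql}B_{qi}B_{ql'}+W_{ql'}B_{qi}B_{ql}\big).$$

*The case $k\le2$.* Since $J\ge0$ entrywise, each coefficient in (15) is at least $2\eta^2-O(1/(nd))\ge\eta^2$. So (15) has modulus at least a constant times $nd^{-1-k/2}=nsd^{-k/2}$.

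The gradient estimate in the proof of Proposition 3 gives $\mathcal D(\sum_ig_i^3)\lesssim nd^{-3}$. The covariance term in (14) is therefore $O(nsd^{-3/2})$, which is negligible.

*The case $k=3$.* Now $P=\sum_ig_i^3$ and $nsd^{-k/2}=nd^{-3}$. Since $BJ=B^2$, the inner sum in (15) equals
$$\frac3{\eta^2}\sum_qB_{qi}\Big(\big((B^2)_{qi}\big)^2-\sum_lJ_{il}^2B_{ql}^2\Big)=O(1/d),$$
where we used $(B^4)_{ii}\le\lambda^2(B^2)_{ii}\lesssim d^{-2}$. So the main term of (15) is $O(nd^{-7/2})$, which is negligible.

It remains to bound $\operatorname{Var}_yP$ from below. Condition on $\zeta$, and keep only the degree-three part of the orthogonal expansion for the resulting product law. For $|y|\le1$,
$$\operatorname{Var}_yP\ge\sum_{i<l<l'}\hat P(i,l,l')^2\,\mathbb E_y\big[(1-t_i^2)(1-t_l^2)(1-t_{l'}^2)\big]\gtrsim\sum_{i<l<l'}\hat P(i,l,l')^2 .$$
The last step holds because, given $x$, each $\zeta_i$ has bounded mean and variance.

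If a triple has $\nu\ge1$ common neighbours, its coefficient is $6\eta^3\nu+O(1/(nd))\ge3\eta^3\nu$. The sum of $\nu$ over all triples is $n\binom d3$. Hence $\operatorname{Var}_yP\gtrsim nd^{-3}$. Since $\mathbb E[\psi1_{|y|\le1}]=1-o(1)$, the proof is complete. ∎

**Proof of the lower bound in Theorem 2.** By the upper bound there is an $f$ with $-\mathcal L^*f=M$. It satisfies $\mathcal E(f)=\langle M,f\rangle=n\chi\,t_{\rm int}$. Using (1) and $\mathbb E_y[\mathcal TF]=0$,
$$-\mathbb E[FM]=\langle\mathcal LF,f\rangle=\tfrac12\mathbb E[f_e\,LF]+\mathbb E[(f_o-\bar f_o)\,\mathcal TF].$$
By Lemmas 3 and 4, Proposition 1 and (2), the right side is $O(\sqrt{ns^2\mathcal E(f)})$. Lemma 5 now gives
$$\chi^2n^2s^2d^{-k}\lesssim ns^2\cdot n\chi\,t_{\rm int},$$
that is, $t_{\rm int}\gtrsim\chi/d^k$. ∎

### 6.5 The mixing time

We first extend the estimates (7) to laws other than $\pi_y$.

**Lemma 6.** *If a law $\nu$ on $S$ has relative entropy $H$ with respect to $\pi_y$, then*
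$$\nu(Z)\lesssim N+H,\qquad|\nu(U_y)-\mathbb E_yU_y|\lesssim\sqrt{NH}+H,$$
$$\nu(|D|)\lesssim|V'|+\sqrt n+\sqrt{nH}+H .$$

*Proof.* We use Herbst's argument. Let $X$ have bounded increments. For $|t|\le1$ put $\ell(t)=\log\mathbb E_ye^{tX}$, and let $\nu_t\propto e^{tX}\pi_y$. Proposition 1 gives
$$t\ell'(t)-\ell(t)\lesssim t^2\,\nu_t(|\nabla X|^2), \tag{16}$$
and the left side is the relative entropy of $\nu_t$.

For $X=Z$ we have $|\nabla Z|^2\lesssim\sum_i(|g_i|+1/d)^{4k-2}\lesssim Z+N$. So $(\ell/t)'\lesssim\ell'+N$. Integrating gives $\ell(c)\lesssim N$ for a small constant $c>0$. The entropy inequality $t\nu(X)\le H+\ell(t)$ proves the first claim.

For $X=U_y$, apply (7) and the first claim to $\nu_t$ in (16). For small $|t|$, the entropy on the right is absorbed by the left side, so $t\ell'-\ell\lesssim t^2N$. Hence $\ell(t)-t\mathbb E_yU_y\lesssim t^2N$. The entropy inequality, optimized over $t$, gives the second claim.

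The third follows in the same way from $|\nabla|D||^2\lesssim n$ and Lemma 1. ∎

**Proof of Theorem 3.** Interpolation between $L^1$ and $L^\infty$ gives $t_{\rm rel}\lesssim t_{\rm mix}$, which is the lower bound.

For the upper bound, fix an initial state. Let $\rho=\rho_t$ be the density at time $t$ with respect to $\frac12(\pi,\pi)$, with the sign of $j$ reversed, so that $\partial_t\rho=\mathcal L\rho$. Write $\mathbb E_\rho[\cdot]=\mathbb E[\rho_e\,\cdot\,]$, and set
$$H_t=\operatorname{Ent}\rho,\qquad I=\mathcal E(\sqrt\rho),\qquad Q=1+\mathbb E_\rho[|\hat y|\Lambda].$$
We have $H_0\lesssim n$ and $-\dot H_t\ge2I$ (Diaconis and Saloff-Coste 1996, Lemma 2.7). By Proposition 1, $\mathbb E[\operatorname{Ent}_y\rho_e]\lesssim I$.

*Step 1: the entropy is controlled by $I$ and $Q$.* Under $\mathbb E_\rho$ we still have $z\sim N(0,\beta/n)$, independent of $x$. So $y$ has Lebesgue density $O(\sqrt n)$, and the region $|y|>3$ is negligible. Proposition 2 gives $-\log p\lesssim1+|y|\Lambda$. By the chain rule for entropy,
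$$H_t\lesssim\log n+I+Q. \tag{17}$$

*Step 2: the transport controls $Q$.* Proposition 2 and (5) give
$$n\hat y^4+\hat y^2N/\tau\lesssim1+|\hat y|\Lambda .$$
Integration by parts gives
$$\mathbb E[\hat y\bar\rho_e']=\mathbb E_\rho[\hat yV'-1_{|y|<1}]\ge cQ-C.$$

Insert (6) with $f=\rho_e$, and apply Lemma 6 to the conditional laws $\rho_e\pi_y/\bar\rho_e$. The covariance term contributes $O(\sqrt{\tau QI}+I+1)$. For the gradient term, use
$$|\partial_i\rho_e|\le2\sqrt{\rho_e}\,|\partial_i\sqrt{\rho_e}|+2|\partial_i\sqrt{\rho_e}|^2,\qquad\mathbb E_\rho\big[\hat y^2|w+r|^2\big]\lesssim\tau Q+I .$$
The coordinates of $w+r$ are bounded, so this term obeys the same estimate. Hence
$$cQ\le2\mathbb E[\hat y\,\mathcal T\rho_e]+C\big(\sqrt{\tau QI}+I+1\big).$$

Let $X_t=\mathbb E[\hat y\rho_o]\in[-1,1]$ and $\gamma=\mathbb E[\hat y\mid x]$. By (1),
$$\mathbb E[\hat y\,\mathcal T\rho_e]=\dot X_t-\tfrac12\mathbb E[\rho_oL\gamma]+\mathbb E[\hat y|D|\rho_o].$$
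The increments of $\gamma$ are $O(1/n)$, so the middle term is $O(1)$. By (2) and Cauchy-Schwarz, the last term is $O\big((I\,\mathbb E_\rho[\hat y^2|D|])^{1/2}\big)$. Lemma 6 gives $\mathbb E_\rho[\hat y^2|D|]\lesssim Q+I$. Absorbing the terms in $Q$ on the left, we obtain
$$Q\le C(1+\tau I)+C'\dot X_t .$$

*Step 3: conclusion.* Combining this with (17) gives, for positive constants $C_2$ and $C_3$,
$$H_t\le C\log n-C_2\tau\dot H_t+C_3\dot X_t .$$
Apply Grönwall's inequality to $H_t-C_3X_t/(C_2\tau)$. It shows that $H_t\lesssim\log n$ after time $O(\tau\log n)$.

At that time, for a large constant $C_4$, the chain lies in $\{\rho>n^{C_4}\}$ with probability at most $1/8$. The remaining part of the density has $L^2$ norm at most $n^{C_4/2}$. By Theorem 2, it is within $1/8$ of its mean in $L^1$ after a further time $O(\tau\log n)$. The total variation distance is then below $1/4$. ∎
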